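# A SHORT GLOBAL CONVERGENCE PROOF FOR AN INEXACT SEQUENTIAL QUADRATIC OPTIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Curtis, Johnson, Robinson, and Wächter for their inexact sequential quadratic optimization method. The algorithm and the assumptions are unchanged: the problem functions and their first derivatives are bounded and Lipschitz continuous on a convex set containing the iterates and trial points, the Hessian approximations are bounded, and the subproblem solver can attain any requested accuracy. The main step shows that one weighted sum of the optimality and feasibility residuals contracts in every iteration, up to a square-summable error. As a byproduct, both residuals are square summable. A separate example, with unbounded iterates, shows that feasible and infeasible limit points can coexist when the penalty parameter is constant.

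**Key words.** nonlinear optimization, sequential quadratic optimization, inexact Newton methods, exact penalty functions, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

We reprove the main theorem of Curtis, Johnson, Robinson, and Wächter [4, Theorem 3.29]. It concerns their inexact sequential quadratic optimization (iSQO) method for the problem

$$\text{(NLP)}\qquad \min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,\ \ \bar c(x)\le0,$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $\bar c:\mathbb R^n\to\mathbb R^{\bar m}$ are continuously differentiable. When it cannot attain feasibility, the method turns to

$$\text{(FP)}\qquad \min_x\ v(x):=\|c(x)\|_1+\|[\bar c(x)]^+\|_1 .$$

Progress is measured by the penalty function $\phi(x,\mu):=\mu f(x)+v(x)$. Under the assumptions summarized in the abstract, the theorem describes the limit points of a nonterminating run according to whether the penalty parameter $\mu$ settles or vanishes.

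The method maintains a stationarity residual $p_k$ for the penalty function and a residual $q_k$ for (FP), and each iteration follows one of six scenarios. The hardest part of the analysis in [4], Lemmas 3.21–3.23, shows first that $q_k\to0$ and then that $p_k\to0$. It distinguishes which scenarios recur infinitely often and uses nested contradiction arguments. We replace all of this with one inequality, valid in every iteration:

$$V_{k+1}\le(1-\nu)V_k+C\omega_k,\qquad V_k:=\sigma p_k+q_k,\qquad \sum_k\omega_k^2<\infty ,$$

with constants $\sigma,\nu\in(0,1)$ and $C>0$. Two observations lead to it. First, when the penalty parameter is reduced, its value is at most a fixed multiple of the reduction, and the reductions are summable. Second, in the one scenario that need not improve $q_k$, the residual $p_k$ contracts and is at least a fixed fraction of $q_k$. We also bound the model reduction below by the squared length of the step in all scenarios. The step-sizes are then bounded away from zero, and no preliminary bound on the directions is needed.

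The closest earlier work is [4] itself, which contains the only previous proof that we know for this algorithm. We invoke none of its results, but we keep several of its ideas. These are the shifted penalty function (see also Burke, Curtis, and Wang [1]), the one-step residual estimates in Scenarios 2–5, and the arguments condensed in our Lemmas 3.2, 3.3, and 3.8. The residual tests go back to inexact Newton methods [5], and weighting two coupled errors is a standard Lyapunov technique. Similar convergence theorems for different inexact penalty methods appear in [2, 8], and [8] includes worst-case bounds on the residuals.

To define stationarity, let $h:=(c,\bar c)$, $g:=\nabla f$, and $A:=\nabla h=[\nabla c\ \ \nabla\bar c]$. Multipliers $z=(y,\bar y)$ always lie in the compact box $Z:=[-1,1]^m\times[0,1]^{\bar m}$. For $w=(w_E,w_I)\in\mathbb R^m\times\mathbb R^{\bar m}$, put

$$N(w,z):=\begin{bmatrix}\min\{[w_E]^+,\,e-y\}\\ \min\{[w_E]^-,\,e+y\}\\ \min\{[w_I]^+,\,e-\bar y\}\\ \min\{[w_I]^-,\,\bar y\}\end{bmatrix},\qquad R(x,z,\mu):=\left\|\begin{bmatrix}\mu g(x)+A(x)z\\ N(h(x),z)\end{bmatrix}\right\| .$$

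The map $N$ is Lipschitz continuous, $R$ is continuous, and $R(x,0,0)\le v(x)$. Inspecting components gives

$$N(w,z)=0\ \Longrightarrow\ z^Tw\ge0,\ \text{ and }\ \|z\|_\infty=1\ \text{ unless } w_E=0 \text{ and } w_I\le0. \tag{1.1}$$

A point $x$ is *stationary for* $\phi(\cdot,\mu)$ if $R(x,z,\mu)=0$ for some $z\in Z$. If, in addition, $x$ is feasible and $(z,\mu)\ne0$, then it is a Fritz John (FJ) point. In that case $(x,z/\mu)$ is a Karush–Kuhn–Tucker (KKT) point when $\mu>0$. An *infeasible stationary point* is an infeasible point that is stationary for $\phi(\cdot,0)=v$. A feasible $x$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) [6] if $\nabla c(x)$ has full column rank and some $d$ satisfies $c(x)+\nabla c(x)^Td=0$ and $\bar c(x)+\nabla\bar c(x)^Td<0$.

Section 2 restates the algorithm, and section 3 contains the proof. Section 4, on which the proof does not depend, shows that the first alternative of the theorem cannot be strengthened. Section 5 concludes.

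*Notation.* A subscript $k$ indicates evaluation at $x_k$, and superscripts index components. The norm $\|\cdot\|$ is Euclidean, $e$ is a vector of ones, and $[w]^\pm:=\max\{\pm w,0\}$. Minima and maxima of vectors are taken componentwise.

## 2. Algorithm description

The method below is Algorithm 2 of [4], with the same numbering of tests and scenarios. Its constants are

$$\theta,\xi>0,\qquad \kappa,\epsilon,\tau,\delta,\gamma,\eta,\lambda,\zeta,\psi\in(0,1),\qquad \beta\in(0,\epsilon).$$

An iterate consists of $x_k$, multipliers $z_k',z_k''\in Z$, and $\mu_k>0$. Its residuals are

$$p_k:=R(x_k,z_k',\mu_k),\qquad q_k:=R(x_k,z_k'',0).$$

The convex model of $\phi(\cdot,\mu)$ at $x_k$ is

$$l_k(d,\mu):=\mu(f_k+g_k^Td)+\|c_k+\nabla c_k^Td\|_1+\|[\bar c_k+\nabla\bar c_k^Td]^+\|_1 .$$

Its reduction $\Delta l_k(d,\mu):=l_k(0,\mu)-l_k(d,\mu)$ satisfies

$$\Delta l_k(d,\mu)=\Delta l_k(d,0)-\mu g_k^Td,\qquad \Delta l_k(d,0)\le v_k. \tag{2.1}$$

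### 2.1. Subproblems and termination tests

The subproblem $\min_d\,-\Delta l_k(d,\mu)+\frac12d^THd$ has the residual

$$R_k(d,z,\mu,H):=\left\|\begin{bmatrix}\mu g_k+Hd+A_kz\\ N(h_k+A_k^Td,z)\end{bmatrix}\right\| ,$$

so that $R_k(0,z,\mu,H)=R(x_k,z,\mu)$. The subproblem is called (PQP) when $(\mu,H)=(\mu_k,H_k')$ and (FQP) when $(\mu,H)=(0,H_k'')$.

A call to the subproblem solver generates estimates $(d,z)\in\mathbb R^n\times Z$. If an estimate has $\frac12d^THd<\theta\|d\|^2$, it is discarded and $H$ is replaced by $H+\xi I$. Otherwise, it is returned if it passes a requested test. We denote the latest pairs returned for (PQP) and (FQP) by $(d_k',\hat z_k')$ and $(d_k'',\hat z_k'')$, and their subproblem residuals by $\hat p_k$ and $\hat q_k$.

**Test 1.** $\hat p_k\le\kappa\max\{p_k,q_k\}$ and $\Delta l_k(d_k',\mu_k)\ge\theta\|d_k'\|^2>0$.

**Test 2.** Test 1 holds, $\hat p_k\le\kappa q_k$, and

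- (a) if $\Delta l_k(d_k',0)<\epsilon v_k$, then $\|\hat z_k'\|_\infty\ge\lambda(\epsilon-\beta)$;
- (b) if $\Delta l_k(d_k',\mu_k)<\beta\Delta l_k(d_k',0)$, then $\|\hat z_k'\|_\infty v_k\ge\lambda\mu_kg_k^Td_k'$.

**Test 3.** $R(x_k,\hat z_k',\mu_k)\le\kappa p_k$, and if $p_k<\zeta q_k$, then $\|\hat z_k'\|_\infty\ge\psi$.

**Test 4.** $\hat q_k\le\kappa q_k$ and $\max\{\Delta l_k(d_k',\mu_k),\Delta l_k(d_k'',0)\}\ge\theta\|d_k''\|^2$.

### 2.2. Scenarios and the iteration

Each scenario sets a direction $d_k$, the quantities $\mu_{k+1}$ and $z_{k+1}'$, and a provisional feasibility multiplier $\tilde z_k$. In the table, "better" means having the smaller value of $R(x_k,\cdot,0)$, with ties going to the second candidate.

| Scenario | Conditions | $d_k$ | $\mu_{k+1}$ | $z'_{k+1}$ | $\tilde z_k$ |
|---|---|---|---|---|---|
| 1 | $p_k=0<v_k$ | $0$ | $\delta\mu_k$ | $z_k'$ | better of $z_k'',z_k'$ |
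| 2 | Test 1, $\Delta l_k(d_k',\mu_k)\ge\epsilon v_k$ | $d_k'$ | $\mu_k$ | $\hat z_k'$ | $z_k''$ |
| 3 | Tests 1 and 4, $\Delta l_k(d_k',\mu_k)\ge\epsilon\Delta l_k(d_k'',0)$ | $d_k'$ | $\mu_k$ | $\hat z_k'$ | $\hat z_k''$ |
| 4 | Tests 2 and 4, $\Delta l_k(d_k',\mu_k)<\epsilon\Delta l_k(d_k'',0)$ | (2.2) | (2.3) | $\hat z_k'$ | $\hat z_k''$ |
| 5 | Test 3, $p_k\ge\zeta q_k$ | $0$ | $\mu_k$ | $\hat z_k'$ | better of $z_k'',0$ |
| 6 | Test 3, $p_k<\zeta q_k$ | $0$ | $\delta\mu_k$ | $z_k'$ | better of $z_k'',z_k'$ |

Scenarios 1, 5, and 6 reset $d_k'=d_k''=0$, and Scenario 2 has $d_k''=0$. In Scenario 4, $\tau_k$ is the largest number in $[0,1]$ for which

$$d_k:=\tau_kd_k'+(1-\tau_k)d_k''\quad\text{satisfies}\quad\Delta l_k(d_k,0)\ge\epsilon\Delta l_k(d_k'',0), \tag{2.2}$$

and

$$\mu_{k+1}:=\begin{cases}\mu_k&\text{if }\Delta l_k(d_k,\mu_k)\ge\beta\Delta l_k(d_k,0)\text{ and }\tau_k\ge\tau,\\ \delta\mu_k&\text{if }\Delta l_k(d_k,\mu_k)\ge\beta\Delta l_k(d_k,0)\text{ and }\tau_k<\tau,\\ \min\Big\{\delta\mu_k,\ \dfrac{(1-\beta)\Delta l_k(d_k,0)}{g_k^Td_k+\theta\|d_k\|^2}\Big\}&\text{otherwise.}\end{cases} \tag{2.3}$$

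We abbreviate $\Delta_k:=\Delta l_k(d_k,\mu_{k+1})$.

**Algorithm iSQO.** Start from an iterate with $q_0\le R(x_0,0,0)$. For $k=0,1,\dots$, do the following.

1. Stop if $p_k=v_k=0$ or $q_k=0<v_k$. Choose symmetric matrices $H_k'$ and $H_k''$. If Scenario 1 applies, go to step 4.
2. Solve (PQP) until Test 1 or 3 holds. If Scenario 2 applies, go to step 4. Otherwise, if Test 1 holds, solve (FQP) until Test 4 holds. If Scenario 3 or, failing that, Scenario 5 applies, go to step 4.
3. Solve (PQP) until Test 2 or 3 holds. If Test 1 holds, solve (FQP) until Test 4 holds. Select the first of Scenarios 3–6 that applies.
4. Perform the updates of the selected scenario. Set $x_{k+1}:=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest element of $\{1,\gamma,\gamma^2,\dots\}$ such that
$$\phi(x_k+\alpha_kd_k,\mu_{k+1})\le\phi(x_k,\mu_{k+1})-\eta\alpha_k\Delta_k. \tag{2.4}$$
5. Set $z_{k+1}'':=0$ if $R(x_{k+1},0,0)\le R(x_{k+1},\tilde z_k,0)$, and $z_{k+1}'':=\tilde z_k$ otherwise.

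The initialization and step 5 ensure that, for every $k$,

$$q_k\le v_k\qquad\text{and}\qquad q_{k+1}\le R(x_{k+1},\tilde z_k,0). \tag{2.5}$$

## 3. Convergence analysis

We first check that every iteration can be completed, and then study an infinite run. The convergence argument for such a run consists of Lemmas 3.3 and 3.6–3.8.

### 3.1. Well-posedness

The requirements on the solver are those of [4, Assumptions 3.2 and 3.3].

**Assumption 3.1.** *If a call generates infinitely many estimates $(d,z)$ with a fixed $H$, then the following hold along a subsequence.*

- (a) *For (PQP) with $x_k$ stationary for $\phi(\cdot,\mu_k)$: $R(x_k,z,\mu_k)\to0$.*
- (b) *For (PQP) with $x_k$ not stationary: $R_k(d,z,\mu_k,H)\to0$ and $\Delta l_k(d,\mu_k)\ge\frac12d^THd$.*
- (c) *For (FQP) with $\Delta l_k(d_k',\mu_k)>0$: $R_k(d,z,0,H)\to0$ and $\max\{\Delta l_k(d_k',\mu_k),\Delta l_k(d,0)\}\ge\frac12d^THd$.*

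**Lemma 3.2.** *Under Assumption 3.1, every call to the solver returns.*

*Proof.* Step 1 ensures that $p_k>0$ in any call. If $v_k=0$, then $q_k=0$ by (2.5), so the output of the first call leads directly to Scenario 2 or 5. Hence Tests 2 and 4 are requested only when $v_k>0$, and then $q_k>0$ by step 1.

Suppose that a call does not return. Finitely many shifts would give $H\succeq2\theta I$, so $H$ is eventually fixed, and from then on $\frac12d^THd\ge\theta\|d\|^2$. Pass to the subsequence in Assumption 3.1, refined so that $z\to z_*$. We show that a requested test eventually holds, which is a contradiction.

In case (c), Test 4 eventually holds. In case (a), so does Test 3, because $p_k<\zeta q_k$ implies $v_k>0$ and thus $\|z_*\|_\infty=1$ by (1.1).

In case (b), we have $\theta\|d\|^2\le\Delta l_k(d,\mu_k)\le v_k+\mu_k\|g_k\|\|d\|$, so we may assume that $d\to d_*$. Then $R_k(d_*,z_*,\mu_k,H)=0$, and $d_*\neq0$ since $x_k$ is not stationary. Thus Test 1 eventually holds.

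If Test 2 is requested, its residual bound also eventually holds. By (1.1), either $\|z_*\|_\infty=1$ or $\Delta l_k(d_*,0)=v_k>\epsilon v_k$, so condition (a) of the test holds near the limit. So does condition (b), because

$$\mu_kg_k^Td_*=-d_*^THd_*-z_*^T(h_k+A_k^Td_*)+z_*^Th_k<z_*^Th_k\le\|z_*\|_\infty v_k. \qquad\blacksquare$$

The next lemma gives a single decrease estimate for all six scenarios.

**Lemma 3.3.** *In every scenario the updates are well defined, either $\mu_{k+1}=\mu_k$ or $0<\mu_{k+1}\le\delta\mu_k$, and*

$$\Delta_k\ge\beta\epsilon\theta\max\{\|d_k'\|,\|d_k''\|\}^2\ge\beta\epsilon\theta\|d_k\|^2. \tag{3.1}$$

*Proof.* The second inequality holds since $d_k$ is a convex combination of $d_k'$ and $d_k''$. The rest is immediate in Scenarios 1, 5, and 6. In the other scenarios, Tests 1 and 4 (or $d_k''=0$) give

$$D:=\max\{\Delta l_k(d_k',\mu_k),\Delta l_k(d_k'',0)\}\ge\theta\max\{\|d_k'\|,\|d_k''\|\}^2>0 .$$

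In Scenarios 2 and 3, we have $\Delta_k=\Delta l_k(d_k',\mu_k)\ge\epsilon D$.

In Scenario 4, we have $D=\Delta l_k(d_k'',0)$. Thus (2.2) holds on a closed subset of $[0,1]$ containing $0$, so $\tau_k$ exists, and $\Delta l_k(d_k,0)\ge\epsilon D>0$. By (2.1),

$$\Delta l_k(d_k,\mu)\ge\beta\Delta l_k(d_k,0)\iff\mu g_k^Td_k\le(1-\beta)\Delta l_k(d_k,0). \tag{3.2}$$

In the first two cases of (2.3), these inequalities hold for $\mu_k$, and hence for every smaller positive $\mu$. In the third case $g_k^Td_k>0$, so $\mu_{k+1}$ is positive and satisfies them by its definition. Therefore $\Delta_k\ge\beta\epsilon D$. ∎

**Theorem 3.4.** *Under Assumption 3.1, the algorithm either stops at a KKT point or an infeasible stationary point, or generates infinitely many iterates.*

*Proof.* All calls return by Lemma 3.2. In step 3, Test 2 makes Scenario 3 or 4 applicable, and Test 3 makes Scenario 5 or 6 applicable. For $\alpha\in(0,1]$, convexity of $l_k(\cdot,\mu_{k+1})$ gives

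$$\phi(x_k+\alpha d_k,\mu_{k+1})\le\phi(x_k,\mu_{k+1})-\alpha\Delta_k+E_k(\alpha), \tag{3.3}$$

where $E_k(\alpha):=\phi(x_k+\alpha d_k,\mu_{k+1})-l_k(\alpha d_k,\mu_{k+1})=o(\alpha)$. By (3.1), either $d_k=0$ or $\Delta_k>0$, so the line search is finite. ∎

### 3.2. Global convergence

From now on, the run is infinite and satisfies the following conditions, which are Assumptions 3.15 and 3.16 of [4].

**Assumption 3.5.** *The functions $f$, $h$, $g$, and $A$ are bounded and Lipschitz continuous on an open convex set $\Omega$ containing all $x_k$ and $x_k+d_k$. The matrices $H_k'$ and $H_k''$, before and after any shifts, are bounded uniformly in $k$.*

Define

$$\varphi_k:=\mu_k\big(f_k-\inf\nolimits_\Omega f\big)+v_k\ge0,\qquad \omega_k:=\sqrt{\Delta_k}+(\mu_k-\mu_{k+1}).$$

**Lemma 3.6.** *The sequence $\{\varphi_k\}$ converges, and $\sum_k\omega_k^2<\infty$.*

*Proof.* Taylor's theorem and (3.1) give $E_k(\alpha)\le L\alpha^2\Delta_k$ for some $L>0$ independent of $k$. By (3.3), every $\alpha\le\min\{1,(1-\eta)/L\}$ satisfies (2.4). Hence $\alpha_k\ge\underline\alpha:=\min\{1,\gamma(1-\eta)/L\}$. Since $\mu_{k+1}\le\mu_k$, (2.4) yields

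$$\varphi_{k+1}\le\mu_{k+1}\big(f_k-\inf\nolimits_\Omega f\big)+v_k-\eta\underline\alpha\Delta_k\le\varphi_k-\eta\underline\alpha\Delta_k .$$

Thus $\{\varphi_k\}$ converges and $\sum_k\Delta_k<\infty$. Finally, $\sum_k(\mu_k-\mu_{k+1})^2\le\mu_0^2$. ∎

Below, the constants in $O(\cdot)$ do not depend on $k$. By Lemma 3.3 and the boundedness of $\{\Delta_k\}$,

$$\|d_k\|+\|d_k'\|+\|d_k''\|+\Delta_k=O(\omega_k),\qquad\text{and}\qquad\mu_k\le\frac{\omega_k}{1-\delta}\ \text{ if }\mu_{k+1}<\mu_k. \tag{3.4}$$

Moreover, Assumption 3.5, the boundedness of $Z$, and the Lipschitz continuity of $N$ give

$$R(x,z,\tilde\mu)\le R_k(d,z,\mu,H)+O\big(\|x-x_k\|+\|d\|+|\tilde\mu-\mu|\big) \tag{3.5}$$

uniformly over $x\in\Omega$, $d\in\mathbb R^n$, $z\in Z$, $\mu,\tilde\mu\in[0,\mu_0]$, and $H\in\{H_k',H_k''\}$.

We can now prove the central estimate.

**Lemma 3.7.** *We have $\sum_k(p_k^2+q_k^2)<\infty$. In particular, $p_k\to0$ and $q_k\to0$.*

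*Proof.* Let $\sigma:=1-\max\{\kappa,\zeta\}$ and $V_k:=\sigma p_k+q_k$. Outside Scenario 5, we claim that

$$p_{k+1}\le(1-\sigma)(p_k+q_k)+O(\omega_k),\qquad q_{k+1}\le(1-\sigma)q_k+O(\omega_k). \tag{3.6}$$

Each of the following cases uses (2.5), (3.4), and (3.5).

- In Scenarios 1 and 6, $p_k\le\zeta q_k$ and $\mu_k=O(\omega_k)$. Hence $p_{k+1}=R(x_k,z_k',\delta\mu_k)$ and $q_{k+1}\le R(x_k,z_k',0)$ are both at most $p_k+O(\omega_k)\le\zeta q_k+O(\omega_k)$.
- In Scenarios 2–4, Test 1 gives $p_{k+1}\le\hat p_k+O(\omega_k)\le\kappa(p_k+q_k)+O(\omega_k)$.
- In Scenarios 3 and 4, Test 4 gives $q_{k+1}\le\hat q_k+O(\omega_k)\le\kappa q_k+O(\omega_k)$.
- In Scenario 2, $v_k\le\Delta_k/\epsilon$, so $q_{k+1}\le v_{k+1}\le v_k+O(\omega_k)=O(\omega_k)$.

This proves (3.6), from which

$$V_{k+1}\le(1-\sigma)\sigma p_k+(1-\sigma^2)q_k+O(\omega_k)\le(1-\sigma^2)V_k+O(\omega_k).$$

In Scenario 5, we have $p_{k+1}\le(1-\sigma)p_k$ and $q_{k+1}\le q_k\le p_k/\zeta$. Therefore $V_k\le2p_k/\zeta$, and

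$$V_{k+1}\le V_k-\sigma^2p_k\le(1-\zeta\sigma^2/2)V_k .$$

With $\nu:=\zeta\sigma^2/2$ and some constant $C$, every iteration thus satisfies

$$V_{k+1}\le(1-\nu)V_k+C\omega_k. \tag{3.7}$$

By convexity of the square, $V_{k+1}^2\le(1-\nu)V_k^2+C^2\omega_k^2/\nu$. Summing gives $\nu\sum_kV_k^2\le V_0^2+(C^2/\nu)\sum_k\omega_k^2<\infty$. ∎

It remains to show that reductions of the penalty parameter come with multipliers that do not vanish. Let $K_\mu:=\{k:\mu_{k+1}<\mu_k\}$.

**Lemma 3.8.** *For each $k\in K_\mu$, there is $z_k\in Z$ with*

$$\|z_k\|_\infty\ge\min\{\psi,\lambda(\epsilon-\beta)\}\qquad\text{and}\qquad R(x_k,z_k,\mu_k)\le p_k+q_k+O(\omega_k).$$

*Proof.* Only Scenarios 1, 4, and 6 reduce the parameter. In Scenario 1, take $z_k:=z_k'$, for which $\|z_k\|_\infty=1$ by (1.1). In Scenario 6, take $z_k:=\hat z_k'$ and apply Test 3.

In Scenario 4, again take $z_k:=\hat z_k'$. The residual bound follows from Test 1, (3.4), and (3.5). If $\Delta l_k(d_k',0)<\epsilon v_k$, then Test 2(a) gives the norm bound. Otherwise,

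$$\Delta l_k(d_k',0)\ge\epsilon v_k\ge\epsilon\Delta l_k(d_k'',0)>0,$$

so $\tau_k=1$ and $d_k=d_k'$. The reduction must then come from the third case of (2.3). Hence Test 2(b) and (3.2) give

$$\|z_k\|_\infty v_k\ge\lambda\mu_kg_k^Td_k'>\lambda(1-\beta)\epsilon v_k\ge\lambda(\epsilon-\beta)v_k. \qquad\blacksquare$$

The main theorem follows by taking limits.

**Theorem 3.9** ([4, Theorem 3.29]). *Suppose that Assumptions 3.1 and 3.5 hold and that the algorithm does not stop. Then one of the following alternatives occurs.*

- (a) *The parameter $\mu_k$ is eventually equal to a positive constant, and each limit point of $\{x_k\}$ corresponds to a KKT point or is an infeasible stationary point.*
- (b) *We have $\mu_k\to0$, and each limit point of $\{x_k\}$ is an infeasible stationary point.*
- (c) *We have $\mu_k\to0$, each limit point of $\{x_k\}$ is feasible, and each limit point of $\{x_k\}_{k\in K_\mu}$ is an FJ point at which the MFCQ fails.*

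*Proof.* Let $\mu_*:=\lim_k\mu_k$. By Lemma 3.7, the compactness of $Z$, and the continuity of $R$, every limit point of $\{x_k\}$ is stationary for both $\phi(\cdot,\mu_*)$ and $v$. If $\mu_*>0$, then $K_\mu$ is finite by Lemma 3.3, and (a) follows.

If $\mu_*=0$, then $\varphi_k-v_k\to0$, so $\{v_k\}$ converges by Lemma 3.6. A positive limit gives (b).

If the limit is zero, then all limit points are feasible. Let $x_*$ be a limit point of $\{x_k\}_{k\in K_\mu}$. Lemmas 3.6–3.8 and compactness provide a nonzero $z=(y,\bar y)\in Z$ with $R(x_*,z,0)=0$, so $x_*$ is an FJ point. In particular, $A(x_*)z=0$, and $z^Th(x_*)\ge0$ by (1.1). If the MFCQ held at $x_*$ with a direction $d$, then

$$0\le z^T\big(h(x_*)+A(x_*)^Td\big)=\bar y^T\big(\bar c(x_*)+\nabla\bar c(x_*)^Td\big)$$

would force $\bar y=0$. Then $\nabla c(x_*)y=0$ would force $y=0$, a contradiction. This proves (c). ∎

We also recover [4, Corollary 3.30].

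**Corollary 3.10.** *In the setting of Theorem 3.9, suppose that $\{x_k\}$ is bounded and that all of its limit points are feasible and satisfy the MFCQ. Then $\mu_k$ is eventually constant, and each limit point corresponds to a KKT point.*

*Proof.* If $\mu_k\to0$, then $K_\mu$ is infinite, so $\{x_k\}_{k\in K_\mu}$ has a limit point. This point contradicts both (b) and (c). ∎

## 4. An example with limit points of both kinds

Alternative (a) classifies each limit point separately, as does the statement in [4]. A sentence in the proof there paraphrases it as saying that all limit points are of the same kind. We show that this stronger reading is false under the stated assumptions.

**Proposition 4.1.** *For any choice of the constants in section 2, there are a problem and a run satisfying Assumptions 3.1 and 3.5, with unbounded iterates and $\mu_k=1$ for all $k$, that has both a feasible and an infeasible limit point.*

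We prescribe the iterates and interpolate, as is done in worst-case examples such as [3]. The construction is in the spirit of Whitney's function that is nonconstant on a connected critical set [9]. We use Whitney's extension theorem in the following form [7, Chapter VI, Theorem 4, applied to the closure of $E$]. Let $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$ be bounded on $E\subset\mathbb R^n$, and suppose that for some $C$ and all $u,u'\in E$,

$$\|G(u')-G(u)\|\le C\|u'-u\|,\qquad|F(u')-F(u)-G(u)^T(u'-u)|\le C\|u'-u\|^2 .$$

Then $F$ extends to a bounded function on $\mathbb R^n$ whose gradient is bounded, Lipschitz continuous, and equal to $G$ on $E$.

*Proof of Proposition 4.1.* **The path.** Let $j_0$ be a large integer, to be fixed later. For $j\ge j_0$ and $r:=4^j$, lap $j$ follows the polygon

$$(1,0)\to(r,0)\to(r,r)\to(0,r)\to(0,1)$$

in the plane $u^3=2^{-j}$ of $\mathbb R^3$, forward for even $j$ and backward for odd $j$. It then descends vertically to height $2^{-j-1}$. Traverse the laps in order, using steps of length $r^{-2}$ in lap $j$. Call the resulting points $u_k$, and put

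$$s_k:=u_{k+1}-u_k,\qquad t_k:=\|s_k\|,\qquad T_k:=\sum_{i\ge k}t_i^2 .$$

Lap $j$ has length between $r$ and $4r$, so $\sqrt{t_k}/4\le T_k\le6\sqrt{t_k}$.

For $k<k'$, we claim that

$$t_{k'}^2\le t_k^2\le T_k-T_{k'}\le96\|u_k-u_{k'}\|^2. \tag{4.1}$$

Only the last inequality needs proof. Let step $k$ belong to lap $j$. If $u_{k'}$ lies on the same segment as that step or on the next one, which is perpendicular to it, then $\sum_{i=k}^{k'-1}t_i\le\sqrt2\|u_k-u_{k'}\|$. Otherwise, $\|u_k-u_{k'}\|\ge2^{-j-2}$ while $T_k\le6\cdot4^{-j}$. Either case gives (4.1).

**The problem.** For integers $i\ge1$, let $b_i(t):=-i^{-2}\sin^2(\pi it)$ on $[0,i]$ and $b_i:=0$ elsewhere, and let $a_i(t):=\int_0^t[b_i']^-$. Since $b_i$ has $i^2$ dips of depth $i^{-2}$, the function $a_i$ rises from $0$ to $1$ on $[0,i]$. For $i\le0$, let $a_i:=1$ and $b_i:=0$. With $\chi(t):=\cos^2(\pi t/2)$ on $[-1,1]$ and $\chi:=0$ elsewhere, define

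$$a(u):=\sum_{i\in\mathbb Z}\chi(u^1-i)a_i(u^2),\qquad b(u):=\sum_{i\in\mathbb Z}\chi(u^1-i)b_i(u^2).$$

These functions are bounded, have bounded Lipschitz gradients, and satisfy $b\le0\le a$. Let $L$ be a Lipschitz constant for $\nabla b$.

On the side $u^1=r$ of a lap, $a$ and $b$ equal $a_r(u^2)$ and $b_r(u^2)$, and their other partial derivatives vanish. On the rest of the lap, $b=0$ and $\nabla a=\nabla b=0$. Hence, for every $k$,

$$|b(u_k)|\le t_k\qquad\text{and}\qquad\nabla a(u_k)+\bar y_k\nabla b(u_k)=0\ \text{ for some }\bar y_k\in\{0,1\}. \tag{4.2}$$

Put $\Lambda:=\theta+L$. By (4.1), the extension theorem gives a function $\Phi$ with $\Phi(u_k)=\Lambda T_k$ and $\nabla\Phi(u_k)=-\Lambda s_k$. For $x=(u,x^4)$, with $\Omega:=\mathbb R^3\times(-1,1)$, take

$$f(x):=-a(u),\qquad c(x):=x^4,\qquad\bar c(x):=\big(a(u)+\Phi(u),\ b(u)\big).$$

At $x_k:=(u_k,0)$, we have $v_k=a(u_k)+\Lambda T_k\ge\Lambda\sqrt{t_k}/4$ and $\phi(x_k,1)=\Lambda T_k$.

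**The run.** For a constant $M\ge2\theta$, let $H_k':=2\theta I$ and $H_k'':=MI$, and let the first estimates of the solver be

$$d_k':=(s_k,0),\quad\hat z_k':=(t_k,1,0),\qquad d_k'':=(0,-t_k),\quad\hat z_k'':=(Mt_k,1,\bar y_k).$$

For large $j_0$, these multipliers lie in $Z$, and the linearization of $\bar c^1$ is positive at both directions. Also $[b(u_k)+\nabla b(u_k)^Ts_k]^+\le Lt_k^2$, since $b\le0$. Substitution and (4.2) give

$$\theta t_k^2\le\Delta l_k(d_k',1)\le\Lambda t_k^2,\qquad\Delta l_k(d_k'',0)=-t_k,\qquad\hat p_k,\hat q_k\le C_0t_k,$$

with $C_0$ independent of $M$ and $j_0$. Fix $M:=\max\{2\theta,C_0/\kappa\}$. By (4.2) and the Lipschitz continuity of $\nabla a$ and $\nabla b$, for $i\in\{k,k+1\}$ we have $R(x_i,\hat z_k'',0)=O(t_k)$, with a constant independent of $j_0$. In contrast, $R(x_i,0,0)=\min\{v_i,1\}\ge\min\{\Lambda\sqrt{t_k}/16,1\}$. So we can fix $j_0$ large enough that, for all $k$ and these $i$,

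$$\Lambda t_k^2<\epsilon v_k,\qquad Mt_k\le R(x_i,\hat z_k'',0)<R(x_i,0,0),\qquad R(x_i,\hat z_k',1)\ge t_k. \tag{4.3}$$

The two lower bounds come from the fourth component of the gradient block of $R$.

Start from $x_0$ with $\mu_0=1$, $z_0'=\hat z_0'$, and $z_0''=\hat z_0''$. By (4.3), this start is admissible, and the conditions $p_k>0$ and $q_k\ge Mt_k$ hold for $k=0$. Whenever they hold, the algorithm does not stop, Tests 1 and 4 are passed, Scenarios 1 and 2 do not apply, and Scenario 3 occurs. The unit step is accepted because $\phi(\cdot,1)$ decreases by $\Lambda t_k^2\ge\Delta_k$. By (4.3), step 5 keeps $\hat z_k''$, and the two conditions hold for $k+1$.

The algorithm therefore generates $\{x_k\}$ with $\mu_k=1$. Assumption 3.5 holds by construction, and Assumption 3.1 holds because every call returns its first estimate. The points $(1,0,0,0)$ and $(0,1,0,0)$ are limit points, at which $v=0$ and $v=1$, respectively. ∎

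## 5. Conclusion

We have proved the global convergence theorem of [4] for the original algorithm under the original assumptions. The contraction (3.7) holds in every iteration, so the order and frequency of the scenarios play no role. It also shows that, in any infinite run satisfying Assumption 3.5, at most $O(\varepsilon^{-2})$ iterations have $\max\{p_k,q_k\}>\varepsilon$. This count concerns the algorithm's own residuals. Since $\mu_k$ may vanish, it is not a bound on the number of iterations needed to find an approximate KKT point.
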